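# Testing edges in continuous-time graphical models: impossibility and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn the graph of a stochastic differential equation are usually justified by consistency for a fixed system. We ask whether an edge they report can be certified at a prescribed error rate. We prove that, with three or more processes, every test of an edge that is valid for all neural vector fields has power at most its level against every alternative. This holds with known additive noise and any number of continuously observed trajectories. We then determine exactly how much regularity restores testability. On a Hölder–Besov ball of order $s$, local independence of a process is testable if and only if $s>-1/2$ or the conditioning set is empty. In particular, a bound on the drift suffices, with no bound on its derivatives. The impossibility extends to whole graphs: mixtures of nearest-neighbour chains approximate the path law of every system in total variation.

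## 1 Introduction

This paper concerns error control for graphs learned from the dynamical system
$$
dx_t=f(x_t)\,dt+dw_t,\qquad t\in[0,T], \tag{1}
$$
where $w$ is a standard $d$-dimensional Brownian motion. The graph $G_f$ has an edge $k\to j$, for $k\ne j$, when $\partial_kf_j\not\equiv0$. A missing edge is a statement of local independence.

Bellot, Branson and van der Schaar (2022) estimate $G_f$ with a penalized neural network and study consistency within a fixed, bounded parameter set. Neural networks are attractive because the form of $f$ is unknown, so one would like a guarantee against false edges that holds whatever that form is. For static data, Shah and Peters (2020) showed that conditional independence admits no such guarantee. Their proof stores one variable in the low-order digits of the conditioning variable. Three features of (1) obstruct that argument and suggest that continuous time might escape it.

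- Each coordinate receives its own noise, whose law is known. This noise keeps overwriting the low-order digits.
- The drift sees only the current state, and it acts in the same way on every visit and in every trajectory.
- The whole path may be observed. By Girsanov's theorem, two systems whose drifts are far apart along the path are then easy to distinguish.

We show that testing fails anyway, for a different reason. Take $d=3$ and compare the drifts
$$
g=(\sin x_3,\;0,\;0),\qquad f=\big(\zeta(x_1,x_2),\;\sin (x_3)\,\zeta'(x_1,x_2),\;0\big). \tag{2}
$$
The only edge of $g$ is $3\to1$, and $f$ lacks that edge. We construct smooth, centred Gaussian fields $\zeta,\zeta'$ for which the path law of $f$, averaged over the fields, is arbitrarily close to that of $g$ in total variation. The two fields resonate and produce the drift $\sin x_3$. Spreading the resonance over many spatial scales removes every statistical trace of it.

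**Contributions.** Theorem 1 decides when local independence is testable, for every conditioning set and every regularity order, including the critical order $-1/2$. Theorem 2 gives a closure operation on graphs such that no test can distinguish a graph from its closure. Theorems 3 and 4 give procedures with finite-sample error control in the testable cases.

## 2 Related work

Local independence graphs were developed by Didelez (2008) and Mogensen and Hansen (2020), among others. Recent work on stochastic differential equations establishes identifiability (Wang et al., 2024) and Markov properties on which test-based discovery can be built (Boeken and Mooij, 2026; Kempf et al., 2026). Christgau et al. (2023) test local independence for counting processes under rate conditions on nuisance estimators.

The closest negative results are those of Shah and Peters (2020), their extension to Gaussian functional data (Lundborg et al., 2022), and the recent results of Boeken et al. (2026) and Sutherland (2026). Some of these cover path-valued variables, but their null distributions are not required to solve (1). They therefore do not apply to the much smaller null considered here. In the static problem, smoothness of conditional laws restores testability (Neykov et al., 2021).

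Several ingredients of our proofs are known. Approximating an alternative by mixtures of nulls goes back to Le Cam and Kraft (1955). Correlated perturbations of two nuisance functions appear in Robins et al. (2009). The exponent $-1/2$ is the boundary of the classical theory of distributional drifts (Flandoli et al., 2017). Beyond it, the solution depends on additional resonant products (Delarue and Diel, 2016; Cannizzaro and Chouk, 2018), which fast oscillations can shift (Chouk and Friz, 2018; Kremp and Perkowski, 2023). That theory gives convergence in distribution, which does not constrain arbitrary tests. Our main step is to randomize the oscillations so that convergence holds in total variation.

## 3 Testing local independence in continuous-time

We take the state space to be the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Corollary 1 treats $\mathbb R^d$. Let $\mathcal F$ be the set of smooth vector fields on $\mathbb T^d$.

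**Definition 1** (Neural drift). *Fix an analytic, Lipschitz, non-polynomial activation $\phi$. A drift is neural if each component is a finite sum $\sum_m \beta_m\phi(W_m\cdot z+b_m)$. Here $z=(\cos x_k,\sin x_k)_{k\le d}$ on $\mathbb T^d$, and $z=x$ on $\mathbb R^d$. The vectors $W_m$ are the input weights.*

**Assumption 1** (Observation process). *We observe $n$ independent solutions of (1) on $[0,T]$, with $T\ge1$. The initial law is either a fixed law $\mu$ (fixed start) or the invariant law of $f$ (stationary start). The joint law of the data is $P_f$.*

Tests may be randomized. Our negative results therefore also cover irregular, asynchronous or noisy measurements of these paths.

Regularity is measured with the Littlewood–Paley blocks $\Delta_q$, $q\ge-1$, which select frequencies of order $2^q$. For $s\in\mathbb R$ and $B\in(0,\infty]$, put
$$
\|\varphi\|_s=\sup_q2^{qs}\|\Delta_q\varphi\|_\infty,\qquad \mathcal F_{s,B}=\{f\in\mathcal F:\|f\|_s<B\}.
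$$
For a vector field, take the maximum over components. For $0<s<1$ this is equivalent to the Hölder norm. For $s\le0$ it is at most a constant times $\|\varphi\|_\infty$.

### 3.1 Graphical presentation

For a directed graph $G$ on $[d]=\{1,\dots,d\}$, let $\mathrm{pa}(j)$ be the set of parents of $j$ and let $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. Let $\mathcal F(G)=\{f\in\mathcal F:G_f\subseteq G\}$. The projection $\Pi_G:\mathcal F\to\mathcal F(G)$ averages each $f_j$ over the coordinates outside $\mathrm{fa}(j)$. It is a contraction for every $\|\cdot\|_s$.

**Definition 2** (Closure). *An inheritance step chooses an edge $l\to j$ with $|\mathrm{fa}(j)\cap\mathrm{fa}(l)|\ge2$ and replaces $\mathrm{fa}(j)$ by $\mathrm{fa}(j)\cup\mathrm{fa}(l)$. The closure $\overline G$ is obtained by applying such steps until nothing changes.*

Thus $j$ inherits the parents of $l$ when the two form a feedback pair or share a parent. Adding edges never disables a step, so the order of the steps is immaterial.

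For $S\subsetneq[d]\setminus\{j\}$, consider the hypothesis
$$
H_{j,S}=\{f\in\mathcal F:\ f_j\text{ depends only on }x_j\text{ and }x_S\}.
$$
It says that, given $x_S$, process $j$ is locally independent of the remaining processes. The absence of a single edge $k\to j$ is the case $S=[d]\setminus\{j,k\}$.

**Definition 3** (Testability). *A hypothesis $H$ is testable in a class $\mathcal D$ if, for every $\alpha\in(0,1)$, there are tests $\psi_{n,T}$ such that*

- *$\sup_{f\in H\cap\mathcal D}E_f\psi_{n,T}\le\alpha$ for all $n,T$, and*
- *$E_g\psi_{n,T}\to1$ as $nT\to\infty$, for every $g\in\mathcal D\setminus H$.*

*It is untestable in $\mathcal D$ if $E_g\psi\le\sup_{f\in H\cap\mathcal D}E_f\psi$ for all $n,T$, every test $\psi$ and every $g\in\mathcal D$.*

### 3.2 Finite-sample impossibility

**Theorem 1** (Dichotomy). *Under either start, $H_{j,S}$ is testable in $\mathcal F_{s,B}$ if $S=\emptyset$, or if $s>-1/2$ and $B<\infty$. In every other case it is untestable.*

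The Appendix contains the proofs. The negative half rests on four lemmas. The first gives conditions under which a centred random drift looks like a deterministic one.

**Lemma 1** (Gaussian mixtures). *Consider a fixed start, and let $f^0,v\in\mathcal F$. Let $\xi_N=\Phi_N\gamma$, where $\Phi_N$ is a smooth $d\times D_N$ matrix field and $\gamma$ is standard normal in $\mathbb R^{D_N}$. Put $K_N(x,y)=\Phi_N(x)\Phi_N(y)^\top$. Suppose that independent Brownian motions $x,x'$ with initial law $\mu$ satisfy*
$$
E\int_0^T\!\!\int_0^T\big(|K_N(x_t,x_\tau)|^2+|K_N(x_t,x'_\tau)|^2\big)\,d\tau\,dt\to0, \tag{3}
$$
$$
E\int_0^T\Big|\Phi_N(x_t)\int_0^t\Phi_N(x_\tau)^\top dx_\tau-v(x_t)\Big|^2dt\to0. \tag{4}
$$
*Then $E_\gamma P_{f^0+\xi_N}\to P_{f^0+v}$ in total variation, for every $n$.*

Both conditions are controlled by one quantity. For a finitely supported sequence $(\kappa_\omega)$ on $\mathbb Z^d\setminus\{0\}$, set
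$$
\mathcal E(\kappa)=\sum_{\omega,\omega'}\frac{|\kappa_\omega||\kappa_{\omega'}|}{1+|\omega-\omega'|^2}.
$$

**Lemma 2** (Resonance). *Let $x$ be a Brownian motion, $b$ a smooth real function and $k\in[d]$. Put $X_\omega(t)=e^{i\omega\cdot x_t}\int_0^te^{-i\omega\cdot x_\tau}b(x_\tau)\,dx_{k,\tau}$. Then*
$$
E\int_0^T\Big|\sum_\omega\kappa_\omega X_\omega(t)-b(x_t)\sum_\omega\frac{2i\omega_k}{|\omega|^2}\kappa_\omega\Big|^2dt\le C\,\mathcal E(\kappa),
$$
*where $C$ depends only on $b,d,T$.*

We now define the fields in (2). Fix two coordinates $l\ne l'$. Let $\Omega_N$ be the set of $\omega\in\mathbb Z^d$ supported on $\{l,l'\}$ with $2\le|\omega|\le N$. For $\omega\in\Omega_N$ put
$$
c_\omega^2=\frac1{\Lambda_N|\omega|\log|\omega|},\qquad \Lambda_N=\sum_{\omega\in\Omega_N}\frac1{|\omega|^2\log|\omega|}\asymp\log\log N,
$$
so that $\sum c_\omega^2/|\omega|=1$. With independent standard normal variables $\gamma_\omega,\gamma'_\omega$, define
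$$
\begin{aligned}
\zeta(x)&=\sum_{\omega\in\Omega_N}c_\omega\big(\gamma_\omega\cos(\omega\cdot x)+\gamma'_\omega\sin(\omega\cdot x)\big),\\
\zeta'(x)&=\sum_{\omega\in\Omega_N}c_\omega\frac{\omega_l}{|\omega|}\big(\gamma'_\omega\cos(\omega\cdot x)-\gamma_\omega\sin(\omega\cdot x)\big).
\end{aligned} \tag{5}
$$
We also use the Besov spaces $\mathcal B^s$ with norms $\|\varphi\|_{\mathcal B^s}^2=\sum_q2^{2qs}\|\Delta_q\varphi\|_{L^{8d}}^2$.

**Lemma 3** (Size of the fields). *We have $\mathcal E(c^2)\le C/\Lambda_N$. As $N\to\infty$, both fields tend to zero in $\|\cdot\|_{-1/2}$ in probability. With probability tending to one, their $\mathcal B^{-1/2}$ norms are at most a constant depending only on $d$.*

Call a drift *$c$-regular* if its time-one transition density satisfies $c\le p_1(x,y)\le1/c$ and $|\nabla_xp_1(x,y)|\le1/c$.

**Lemma 4** (Uniform ergodicity). *For every $R$ there is $c=c(R,d)>0$ such that each $f\in\mathcal F$ with $\|f\|_{\mathcal B^{-1/2}}\le R$ is $c$-regular.*

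**Theorem 2** (A graph imitates its closure). *Consider either start. Let $g\in\mathcal F(\overline G)$, and fix $n$, $T$ and $\varepsilon>0$. There are finitely many neural drifts $f^{(m)}\in\mathcal F(G)$ and probability weights $\pi_m$ such that*
$$
\Big\|\sum_m\pi_mP_{f^{(m)}}-P_g\Big\|_{\rm TV}\le\varepsilon,\qquad \max_m\|f^{(m)}-\Pi_Gg\|_{-1/2}\le\varepsilon .
$$
*The input weights of each $f^{(m)}$ can be chosen with total $\ell^1$ norm at most $\varepsilon$.*

*If a single inheritance step turns $G$ into a supergraph of $G_g$, the $f^{(m)}$ can also be chosen $c$-regular, with $c>0$ independent of $n$, $T$ and $\varepsilon$.*

**Corollary 1** (Euclidean state space). *Let $g$ be a smooth, non-explosive drift on $\mathbb R^d$ with $G_g\subseteq\overline G$, and consider a fixed start. Then $P_g$ is a total variation limit of finite mixtures of laws $P_f$, where each $f$ is neural, satisfies $G_f\subseteq G$, and has arbitrarily small input weights.*

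**Remark on interpretation.** For $H_{j,S}$ with $S\neq\emptyset$, one inheritance step gives the complete graph. The imitating systems then mix uniformly fast, and their time-one transition densities are uniformly positive and Lipschitz in the initial state. Assumptions of this kind therefore do not restore testability. A group lasso bound on the input layer does not restore it either. A bound on $\sum_m|\beta_m|$ in the output layer does, if $\phi$ is bounded, since it bounds $\|f\|_\infty$.

### 3.3 Algorithm: graph estimation with error control

Let $s>-1/2$ and $B<\infty$. By embedding we may assume $s<0$. Put $\theta=(s+\frac12)/2$. Let $\delta_0$ and $C_*$ be the constants in (9) below, which depend only on $d,s,B$.

At level $m\ge1$, set $\delta=2^{-m}\delta_0$. Partition $\mathbb T^d$ into $J_m$ cubes of diameter at most $\delta^2$, and set $L_m=\lceil8\delta^{-3}\log(2^{m+1}dJ_m/\alpha)\rceil$.

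1. Scan the trajectories in order, at the times $t=\delta,2\delta,\ldots\le T-\delta$. For each cube, retain the first $L_m$ times at which $x_t$ lies in it. Skip the level if some cube has fewer.
2. On each cube, let $U_j$ be the average of the retained displacements $\int_t^{t+\delta}dx_{j}$.
3. Report $k\to j$ if some $\omega\in\mathbb Z^d$ with $\omega_k\ne0$ and $|\omega|\le1/\delta$ satisfies
$$
|\widehat U_j(\omega)|>2\delta^2+C_*|\omega|^{1/2}\delta^{1+\theta}.
$$

Fourier coefficients are taken with respect to the uniform probability measure. Let $\widehat G$ contain the edges reported at any level.

**Theorem 3** (Error control above the threshold). *For every $f\in\mathcal F_{s,B}$ and all $n,T$, we have $P_f(\widehat G\subseteq G_f)\ge1-\alpha$. Moreover, $P_f(\widehat G\supseteq G_f)\to1$ as $nT\to\infty$.*

Some questions need no bound on the drift at all. Call $A\subsetneq[d]$ *autonomous* if no edge enters $A$ from its complement.

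**Theorem 4** (Tests without regularity bounds). *Autonomy of a single process is testable in $\mathcal F$. For $|A|\le3$, autonomy of $A$ has tests of level $\alpha$ over all of $\mathcal F$ whose power tends to one against every alternative as $n\to\infty$.*

## 4 Examples

### 4.1 Detecting influence and locating it

Under the drift $g$ in (2), Theorem 4 certifies that $x_3$ influences the pair $(x_1,x_2)$. By Theorem 1, no test valid over $\mathcal F$ can certify that it acts on $x_1$. This is so even though, under $g$, the process $x_2$ is a Brownian motion that interacts with nothing.

### 4.2 Sparse graphs imitate dense ones

Take a connected undirected graph and orient every edge in both directions. In its closure, neighbours have equal families, so the closure is complete. Thus a nearest-neighbour chain, in any ordering of the variables, imitates every system.

Feedback is not required. The acyclic graph with $\mathrm{pa}(j)=\{j-2,j-1\}\cap[d]$ has closure $\mathrm{pa}(j)=\{1,\dots,j-1\}$.

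### 4.3 Lorenz's chaotic model

The Lorenz benchmark used by Bellot et al. has $\mathrm{pa}(j)=\{j-2,j-1,j+1\}$ modulo $d$. For $d\ge7$, the graph with $\mathrm{pa}(j)=\{j\pm3,j\pm4\}$ shares no edge with it and has complete closure.

Suppose an algorithm returns the Lorenz graph with probability $p$ on Lorenz data. By Corollary 1, there is a neural system containing none of the Lorenz edges on which the algorithm returns the Lorenz graph with probability at least $p-\varepsilon$.

## 5 Discussion

Independent Brownian noise does not by itself make local independence testable. It does make the required assumption weak: a bound on the drift of any order above $-1/2$ is enough. Our results do not conflict with consistency for a fixed system, because the imitating drifts depend on $n$ and $T$. Two questions remain open.

- **Size of the imitating networks.** The errors in our construction decay only with $\log\log N$, so the frequencies involved are very large. We have not determined the smallest networks that defeat every test at a given sample size.
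- **A converse for general graphs.** Theorem 1 is a complete classification for the hypotheses $H_{j,S}$. For an arbitrary $G$, we do not claim that $\overline G$ is the largest graph it can imitate. We also do not know whether autonomy of four or more processes is testable in $\mathcal F$.

# Appendix

Section A proves the negative results. Section B proves the positive results and Theorem 1.

Throughout, $\lambda_\omega=|\omega|^2/2$ and $e_k$ is the $k$-th unit vector. The constant $C$ may change from line to line, but never depends on $N$ or on a frequency. We use the following standard facts in their periodic form (Bahouri et al., 2011, Chapter 2).

- **(B1)** If $s<0<s+s'$, then $\|\varphi\psi\|_s\le C\|\varphi\|_s\|\psi\|_{s'}$. Multiplication by $\psi$ is also bounded on $\mathcal B^{-1/2}$, with norm at most $C\|\psi\|_{C^1}$.
- **(B2)** For $r\ge0$ and $0<t\le1$, $\|e^{t\Delta/2}\varphi\|_{s+r}\le Ct^{-r/2}\|\varphi\|_s$. For $\lambda\ge1$, $\|(\lambda-\Delta/2)^{-1}\Delta_q\varphi\|_{L^p}\le C(\lambda+4^q)^{-1}\|\Delta_q\varphi\|_{L^p}$.
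- **(B3)** We have $\|\nabla\Delta_q\varphi\|_{L^p}\le C2^q\|\Delta_q\varphi\|_{L^p}$. For $p\le p'$, $\|\Delta_q\varphi\|_{L^{p'}}\le C2^{qd(1/p-1/p')}\|\Delta_q\varphi\|_{L^p}$.
- **(B4)** We have $\|\sum_q\Delta_q\varphi\,\Delta_{\le q-2}\psi\|_{\mathcal B^s}\le C\|\varphi\|_{\mathcal B^s}\|\psi\|_\infty$.

## A Proofs of the negative results

### A.1 Proof of Lemma 1

Drop the index $N$. Let $x^1,\dots,x^n$ be the trajectories, and put
$$
dw^r=dx^r-f^0(x^r)\,dt,\qquad M^r_t=\int_0^t\Phi(x^r_\tau)^\top dw^r_\tau,
$$
$$
M=\sum_rM^r_T,\qquad Q=\sum_r\int_0^T(\Phi^\top\Phi)(x^r_t)\,dt .
$$
By Girsanov's theorem, the density of the mixture with respect to $P_{f^0}$ is
$$
Z_N=E_\gamma e^{\gamma\cdot M-\gamma^\top Q\gamma/2}=\det(I+Q)^{-1/2}\exp\big(\tfrac12M^\top(I+Q)^{-1}M\big).
$$
Since $Q\succeq0$, we have $\log\det(I+Q)\le\operatorname{tr}Q$ and $(I+Q)^{-1}\succeq I-Q$. Therefore
$$
\log Z_N\ge\tfrac12\big(|M|^2-\operatorname{tr}Q\big)-\tfrac12M^\top QM. \tag{6}
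$$

We find the limit of the right side under $P_0$, where the $x^r$ are independent Brownian motions. Since $f^0$ is bounded, $E|\int h\cdot dw^r|^2\le CE\int|h|^2dt$ for every integrand $h$ that is adapted to trajectory $r$ given the other trajectories. Define
$$
Y^r_t=\Phi(x^r_t)M^r_t,\qquad V^{rr}_t=\int_t^TK(x^r_t,x^r_\tau)\,dw^r_\tau,
$$
and, for $r'\neq r$,
$$
V^{rr'}_t=\int_0^TK(x^r_t,x^{r'}_\tau)\,dw^{r'}_\tau .
$$
By (3), all the $V^{rr'}$, including $V^{rr}$, tend to zero in $L^2(dt\otimes P_0)$. The process $Y^r$ differs from the process in (4) by $\int_0^tK(x^r_t,x^r_\tau)f^0(x^r_\tau)\,d\tau$, which tends to zero by (3). Hence $Y^r\to v(x^r)$ in the same space.

Itô's formula and the definition of $Q$ give
$$
\tfrac12\big(|M|^2-\operatorname{tr}Q\big)=\sum_r\int_0^TY^r\cdot dw^r+\tfrac12\sum_{r\ne r'}\int_0^TV^{rr'}\cdot dw^r,
$$
$$
M^\top QM=\sum_r\int_0^T\Big|Y^r_t+\sum_{r'}V^{rr'}_t\Big|^2dt .
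$$
So the right side of (6) converges in $P_0$-probability to
$$
\sum_r\Big(\int_0^Tv(x^r)\cdot dw^r-\tfrac12\int_0^T|v(x^r)|^2dt\Big)=\log Z,\qquad Z=\frac{dP_{f^0+v}}{dP_{f^0}}.
$$
The convergence also holds in $P_{f^0}$-probability, since the two measures are equivalent. Thus $(Z-Z_N)_+\to0$ in probability, and it is dominated by $Z$. Both densities integrate to one, so the total variation distance equals $E_{f^0}(Z-Z_N)_+$, which tends to zero. ∎

### A.2 Proof of Lemma 2

Itô's formula gives
$$
dX_\omega=(-\lambda_\omega X_\omega+i\omega_kb)\,dt+(iX_\omega\omega+be_k)\cdot dx .
$$
Put $m_\omega=i\omega_k/\lambda_\omega$ and $D_\omega=X_\omega-m_\omega b(x_t)$. Then
$$
dD_\omega=\big(-\lambda_\omega D_\omega-\tfrac12m_\omega\Delta b\big)dt+(iD_\omega\omega+h_\omega)\cdot dx,
$$
where $h_\omega=be_k+im_\omega b\,\omega-m_\omega\nabla b$.

Since $|m_\omega|\le2/|\omega|$, the fields $h_\omega$ are bounded in $C^2$ uniformly in $\omega$, and $|D_\omega(0)|\le C/|\omega|$. The Itô isometry, applied to the definition of $X_\omega$, gives $E|D_\omega(t)|^2\le C$.

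For a smooth function $\varphi$, evaluated at $x_t$,
$$
\Big(\frac d{dt}+\lambda_\omega\Big)E[D_\omega\varphi]=E\big[D_\omega(i\omega\cdot\nabla\varphi+\tfrac12\Delta\varphi)+h_\omega\cdot\nabla\varphi-\tfrac12m_\omega\varphi\Delta b\big].
$$
The right side is at most $C|\omega|\|\varphi\|_{C^2}$ in modulus. Solving this equation gives
$$
|E[D_\omega(t)\varphi(x_t)]|\le C\|\varphi\|_{C^2}/|\omega|. \tag{7}
$$

Next use the identity $\lambda_\omega+\lambda_{\omega'}-\omega\cdot\omega'=\lambda_{\omega-\omega'}$. Itô's formula yields
$$
\begin{aligned}
\Big(\frac d{dt}+\lambda_{\omega-\omega'}\Big)E[D_\omega\overline{D}_{\omega'}]
=E\big[&\,iD_\omega\,\omega\cdot\overline h_{\omega'}-i\overline D_{\omega'}\,\omega'\cdot h_\omega+h_\omega\cdot\overline h_{\omega'}\\
&-\tfrac12\Delta b\,(m_\omega\overline D_{\omega'}+\overline m_{\omega'}D_\omega)\big].
\end{aligned}
$$
By (7), the first two terms have bounded expectation. So do the remaining terms, and the initial value is bounded. Consequently
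$$
\int_0^T|E[D_\omega\overline D_{\omega'}]|\,dt\le\frac C{1+|\omega-\omega'|^2}.
$$
Expanding $|\sum_\omega\kappa_\omega D_\omega|^2$ proves the lemma. ∎

### A.3 Proof of Lemma 3

Put $a_\omega=1/(|\omega|\log|\omega|)$. Fix $\omega$, and sum $a_{\omega'}/(1+|\omega-\omega'|^2)$ over $\omega'\in\Omega_N$ with $|\omega'|\le|\omega|$. Recall that $\Omega_N$ is two-dimensional.

- The terms with $|\omega'|\ge|\omega|/2$ contribute at most $Ca_\omega\log|\omega|=C/|\omega|$.
- The other terms contribute at most $C|\omega|^{-2}\sum_{|\omega'|\le|\omega|}|\omega'|^{-1}\le C/|\omega|$.

By symmetry, $\mathcal E(c^2)\le C\Lambda_N^{-2}\sum_\omega a_\omega/|\omega|=C/\Lambda_N$.

Let $\eta_q$ be the sum of $c_\omega^2/|\omega|$ over the frequencies in the support of $\Delta_q$. Then
$$
\sum_q\eta_q\le2,\qquad \eta_q\le \frac C{\Lambda_N(q+2)}.
$$
Each value of $\Delta_q\zeta$ is a centred normal variable with variance at most $C2^q\eta_q$. By (B3), $\|\Delta_q\zeta\|_\infty$ is at most twice its maximum over a grid of $C4^q$ points in the coordinates $l,l'$. Hence, for some $c'>0$,
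$$
P(\|\zeta\|_{-1/2}>\varepsilon)\le C\sum_q4^q\exp\big(-c'\varepsilon^2\Lambda_N(q+2)\big)\to0 .
$$

The summand $2^{-q}\|\Delta_q\zeta\|_{L^{8d}}^2$ of $\|\zeta\|^2_{\mathcal B^{-1/2}}$ has second moment at most $C\eta_q^2$, by Jensen's inequality and the Gaussian moment bounds. Summands whose indices differ by at least two are independent. The sum therefore has mean at most $C$ and variance at most $C\sum_q\eta_q^2\to0$. Chebyshev's inequality gives the last claim. The same estimates hold for $\zeta'$. ∎

### A.4 Proof of Lemma 4

We use the change of variables of Zvonkin (1974), adapting the argument of Flandoli et al. (2017) to the endpoint. For $\lambda\ge1$, let $\chi_j$ be the smooth periodic solution of
$$
(\lambda-\Delta/2)\chi_j=f_j+f\cdot\nabla\chi_j.
$$
Put $a=\|\nabla\chi_j\|_{\mathcal B^{1/2}}$ and $b=\|\nabla\chi_j\|_\infty$. Split
$$
f\cdot\nabla\chi_j=\sum_q\Delta_qf\cdot\Delta_{\le q-2}\nabla\chi_j+\sum_q\Delta_{\le q+1}f\cdot\Delta_q\nabla\chi_j .
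$$
By (B4), the first sum has $\mathcal B^{-1/2}$ norm at most $CRb$. The sequence $2^{-q/2}\|\Delta_{\le q+1}f\|_{L^{8d}}$ has $\ell^2$ norm at most $CR$. By the Hölder and Cauchy–Schwarz inequalities, the second sum therefore has $L^{4d}$ norm at most $CRa$.

Fact (B3) gives the embeddings
$$
L^{4d}\subset\mathcal B^{-1/4},\qquad \mathcal B^{1/4}\subset L^\infty,\qquad \mathcal B^{1/2}\subset C^{3/8}.
$$
By (B2) and (B3), the operator $\nabla(\lambda-\Delta/2)^{-1}$ maps $\mathcal B^s$ to $\mathcal B^{s+1}$ with norm at most $C$, and to $\mathcal B^{s+3/4}$ with norm at most $C\lambda^{-1/8}$. Thus
$$
a\le CR(1+b)+C\lambda^{-1/8}Ra,\qquad b\le C\lambda^{-1/8}R(1+a+b).
$$
Choose $\lambda=\lambda(R,d)$ large. Then $b\le1/(2d)$ and $a\le 4CR$. The equation for $\chi_j$ also bounds $\|\chi_j\|_\infty$ in terms of $R$ and $d$.

The map $\Psi(x)=x+\chi(x)$ satisfies $\|\nabla\Psi-I\|\le1/2$, so it is a diffeomorphism of $\mathbb R^d$ and of $\mathbb T^d$. By Itô's formula,
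$$
d\Psi(x_t)=\lambda\chi(x_t)\,dt+\nabla\Psi(x_t)\,dw_t .
$$
This is an equation for $\Psi(x_t)$ with bounded, Hölder continuous coefficients and uniformly elliptic noise. For such equations on $\mathbb R^d$, the time-one density has two-sided Gaussian bounds, and its gradient in the starting point has a Gaussian upper bound. The constants depend only on the dimension and on the supremum, Hölder and ellipticity bounds (Menozzi et al., 2021). Periodizing and changing variables by $\Psi$ proves the lemma. ∎

### A.5 Proof of Theorem 2

**Step 1: reduction to a fixed start.** Suppose that a sequence of priors is carried by one bounded subset of $\mathcal B^{-1/2}$. Suppose also that their mixtures converge to some $P_h$, for a fixed start and every horizon. Then they converge for the stationary start as well.

Indeed, by Lemma 4 and Doeblin's theorem, the law of the paths on $[T_0,T_0+T]$ is within $Cne^{-c'T_0}$ of the stationary law, uniformly over these drifts and $h$. Take the limit along the sequence, and then let $T_0\to\infty$.

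For a fixed start, Girsanov's theorem and Pinsker's inequality show that uniform convergence of drifts implies convergence of their laws in total variation. By the preceding argument, this holds for both starts.

**Step 2: creating a product.** Let $l\to j$ be an edge of $G$, and let $l'\ne l$ belong to $\mathrm{fa}(j)\cap\mathrm{fa}(l)$. We allow $l'=j$. Let $a$ and $b$ be smooth functions of $x_{\mathrm{fa}(j)}$ and $x_{\mathrm{fa}(l)}$ respectively. With the fields (5), put
$$
\xi_N=a\zeta\,e_j+b\zeta'e_l\in\mathcal F(G).
$$
We check (3) and (4) with $v=ab\,e_j$.

Each nonzero entry of $K_N(x,y)$ is an amplitude times $\sum_\omega\kappa_\omega e^{i\omega\cdot(x-y)}$:

| Entry | Amplitude | $\kappa_\omega$ |
|---|---|---|
| $(j,j)$ | $a(x)a(y)$ | $c_\omega^2$ |
| $(j,l)$ | $a(x)b(y)$ | $-ic_\omega^2\,\omega_l/\lvert\omega\rvert$ |
| $(l,j)$ | $b(x)a(y)$ | $ic_\omega^2\,\omega_l/\lvert\omega\rvert$ |
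| $(l,l)$ | $b(x)b(y)$ | $c_\omega^2\,\omega_l^2/\lvert\omega\rvert^2$ |

In each case $\mathcal E(\kappa)\le C/\Lambda_N$, by Lemma 3. Both $Ee^{i\omega\cdot(x_t-x_\tau)}$ and $Ee^{i\omega\cdot(x_t-x'_\tau)}$ have modulus at most $e^{-\lambda_\omega|t-\tau|}$. Bounding the amplitudes and expanding the squares shows that the expression in (3) is $O(1/\Lambda_N)$.

For (4), apply Lemma 2 to each entry, with $k$ its column index. The constant $\sum_\omega2i\omega_k\kappa_\omega/|\omega|^2$ vanishes for the diagonal entries, by the symmetry $\omega\mapsto-\omega$. For the entry $(l,j)$ it equals $-2\sum c_\omega^2\omega_j\omega_l/|\omega|^3$, which vanishes by the symmetry $\omega_l\mapsto-\omega_l$. For the entry $(j,l)$, exchanging $\omega_l$ and $\omega_{l'}$ shows that it equals
$$
2\sum_\omega c_\omega^2\frac{\omega_l^2}{|\omega|^3}=\sum_\omega\frac{c_\omega^2}{|\omega|}=1 .
$$
This proves (4).

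For a sum of independent random fields, both $K_N$ and the process in (4) are additive. So (3) and (4) also hold for a finite sum of independent fields of this form, with $v$ the corresponding sum of products.

**Step 3: one inheritance step.** Let $G'$ be obtained from $G$ by the step along $l\to j$, and let $g\in\mathcal F(G')$. Put $f^0=\Pi_Gg$. Then $g-f^0$ has only a $j$-th component, which is a smooth function of $x_{\mathrm{fa}(j)\cup\mathrm{fa}(l)}$. Its Fourier coefficients decay faster than any power. Splitting each coefficient evenly between two factors gives
$$
g-f^0=\sum_{m\ge1}a_mb_m\,e_j,\qquad \sum_m\big(\|a_m\|_{C^1}+\|b_m\|_{C^1}\big)<\infty, \tag{8}
$$
where $a_m$ and $b_m$ are real trigonometric polynomials in $x_{\mathrm{fa}(j)}$ and $x_{\mathrm{fa}(l)}$ respectively.

By Step 1, we can choose a partial sum $v$ of (8) such that $P_{f^0+v}$ is as close to $P_g$ as we wish. Let $\xi_N$ be the associated field from Step 2. By Lemma 3 and (B1), the event
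$$
\|\xi_N\|_{-1/2}\le\varepsilon,\qquad\|f^0+\xi_N\|_{\mathcal B^{-1/2}}\le R
$$
has probability tending to one. By (8), $R$ can be chosen independently of the partial sum, and hence of $n,T,\varepsilon$.

Conditioning on this event changes the mixture by $o(1)$. By Lemma 1 and Step 1, the conditioned mixtures converge to $P_{f^0+v}$ under either start. Their components are $c$-regular, by Lemma 4. For fixed $N$, the map $\gamma\mapsto P_{f^0+\Phi_N\gamma}$ is continuous in total variation. Each conditioned mixture can therefore be approximated by a finite mixture of its components.

**Step 4: iteration.** Let $G=G_0\subset\dots\subset G_L=\overline G$ be a chain of inheritance steps. Apply Step 3 to $g$ and $G_{L-1}$. Then apply it to each resulting component and $G_{L-2}$, and continue down the chain. Use a tolerance that is a sufficiently small multiple of $\varepsilon$ each time.

The errors in total variation add. The errors in $\|\cdot\|_{-1/2}$ also add, because $\Pi_G$ is a contraction and $\Pi_G\Pi_{G_m}=\Pi_G$.

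**Step 5: neural approximation.** We use the argument of Leshno et al. (1993). Each component $f_j$ of each of the finitely many drifts is a uniform limit of polynomials in the features $z$ of $x_{\mathrm{fa}(j)}$. Every polynomial is a linear combination of powers $(W\cdot z)^r$. Choose $b$ with $\phi^{(r)}(b)\ne0$. Uniformly on compact sets,
$$
(W\cdot z)^r=\lim_{h\to0}\frac1{h^r\phi^{(r)}(b)}\sum_{m=0}^r(-1)^{r-m}\binom rm\phi(b+mh\,W\cdot z).
$$
The number of neurons stays fixed as $h\to0$, while the input weights tend to zero. Uniform approximation controls both Besov norms. By Step 1, it also controls total variation. Enlarging $R$ by one preserves the regularity claim. ∎

### A.6 Proof of Corollary 1

Choose a cube containing all $n$ trajectories with $P_g$-probability at least $1-\varepsilon$. After Brownian rescaling, we may assume that it lies inside $(-\pi,\pi)^d$. Compose each argument of $g$ with a smooth periodic function equal to the identity on the side of the cube. This gives a drift in $\mathcal F(\overline G)$ that agrees with $g$ on the cube.

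Apply Theorem 2 to this drift. By Step 5 with $z=x$, approximate each resulting drift uniformly on the cube by a neural drift on $\mathbb R^d$. These networks are Lipschitz and hence non-explosive.

Restricted to the event that all paths stay in the cube, their mixture is within $O(\varepsilon)$ of $P_g$. The complement of that event thus has probability $O(\varepsilon)$ under both laws. ∎

## B Proofs of the positive results

### B.1 Proof of Theorem 3

Fix $j$, and let $u_t(x)=E_x\int_0^tf_j(x_\tau)\,d\tau$ be the mean displacement. Duhamel's formula reads
$$
u_t=\int_0^te^{(t-\tau)\Delta/2}(f_j+f\cdot\nabla u_\tau)\,d\tau .
$$
Since $s+1/2>0$, facts (B1)–(B3) give
$$
\|\nabla u_t\|_{1/2}\le CB\int_0^t(t-\tau)^{\theta-1}\big(1+\|\nabla u_\tau\|_{1/2}\big)\,d\tau .
$$
Take the supremum over a short time interval and absorb the last term. This gives $\|\nabla u_t\|_{1/2}\le CBt^\theta$, and hence $\|f\cdot\nabla u_t\|_s\le CB^2t^\theta$.

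For $\omega\ne0$ we have $|\widehat\varphi(\omega)|\le C|\omega|^{1/2}\|\varphi\|_s$. So there are $\delta_0\le1/4$ and $C_*$, depending only on $d,s,B$, such that for all $\delta\le\delta_0$,
$$
\|\nabla u_\delta\|_\infty\le1,\qquad\Big|\widehat u_\delta(\omega)-\widehat f_j(\omega)\int_0^\delta e^{-\lambda_\omega\tau}d\tau\Big|\le C_*|\omega|^{1/2}\delta^{1+\theta}. \tag{9}
$$

By Itô's formula,
$$
\int_t^{t+\delta}dx_j-u_\delta(x_t)=\int_t^{t+\delta}\big(e_j+\nabla u_{t+\delta-\tau}(x_\tau)\big)\cdot dw_\tau .
$$
The right side has quadratic variation at most $4\delta$. Whether time $t$ is retained is known at time $t$. The exponential martingale inequality therefore bounds by $2e^{-L_m\delta^3/8}$ the probability that a given cube collects $L_m$ observations whose average error exceeds $\delta^2$ in modulus.

The function $u_\delta$ varies by at most $\delta^2$ on a cube. By a union bound, outside an event of probability $\alpha2^{-m}$, either level $m$ is skipped or
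$$
\|U_j-u_\delta\|_\infty\le2\delta^2\quad\text{for every }j. \tag{10}
$$

If $k\to j$ is absent, then $\widehat f_j(\omega)=0$ whenever $\omega_k\ne0$. By (9) and (10), the edge is not reported. Summing over $m$ proves the first claim.

If $k\to j$ is present, some $\omega$ with $\omega_k\ne0$ has $\widehat f_j(\omega)\ne0$. Under (10), $|\widehat U_j(\omega)|=\delta|\widehat f_j(\omega)|+o(\delta)$, which exceeds the threshold for all large $m$. For fixed $m$, the probability that the level is skipped tends to zero as $nT\to\infty$, because the time-$\delta$ transition density is bounded below. So the probability of missing an edge has upper limit at most $\alpha2^{-m}$ for every large $m$. ∎

### B.2 Proof of Theorem 4

**A single process.** Let $A=\{j\}$. Enumerate, with index $q\ge1$, the triples $(a,D,\delta)$ of the following kind: $a$ is a rational level, $D\subset\mathbb T^{d-1}$ is a closed rational box with nonempty interior, and $\delta\in(0,1/4]$ is rational.

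For each triple, scan the trajectories for successive times $\sigma\le T-\delta$ at which $x_j=a$ and the other coordinates lie in $D$. Record $\sin(x_{j,\sigma+\delta}-a)$, and resume the scan at time $\sigma+\delta$. Whenever $L$ records are available, form the interval centred at the mean of the first $L$, with radius
$$
\sqrt{2L^{-1}\log\big(2^{q+1}L(L+1)/\alpha\big)}.
$$
Reject if two intervals with the same $(a,\delta)$ are disjoint.

By the strong Markov property, each record has conditional mean $u(x_\sigma)$, where $u(x)=E_x\sin(x_{j,\delta}-x_{j,0})$. Under the null, this mean depends only on $(a,\delta)$. By the Azuma–Hoeffding inequality, all intervals contain their respective means with probability at least $1-\alpha$.

Under an alternative $g$, the function $u$ is continuous and equals $\delta g_j+O(\delta^2)$. Hence some $a,\delta$ and two boxes $D,D'$ give separated ranges of $u$ on $\{a\}\times D$ and $\{a\}\times D'$. From any starting point, each of these faces is hit within time $1/4$ with probability bounded below. This holds for Brownian motion, and hence for $g$ by Girsanov's theorem. Both numbers of records therefore tend to infinity in probability, and the power tends to one.

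**Up to three processes.** We exchange the futures of two trajectories at points where their $A$-coordinates meet. Path switching of this kind goes back to Karlin and McGregor (1959), and intersection local time to Geman et al. (1984).

Let $x,x'$ be two trajectories, let $y,y'$ be their $A$-coordinates, and put $J=[1/3,2/3]$. With $k_\epsilon$ the heat kernel on $\mathbb T^{|A|}$, define a measure on $J^2$ by
$$
I_\epsilon(dt,dt')=k_\epsilon(y_t-y'_{t'})\,dt\,dt' .
$$
For an interval $J_1\subseteq J$, let $V_\omega=\int_{J_1}e^{i\omega\cdot y_t}dt$. Under Brownian motion, uniformly in the starting point,
$$
|EV_\omega\overline V_{\omega'}|\le Ce^{-\lambda_{\omega-\omega'}/3}\Big(\frac1{1+|\omega|^2}+\frac1{1+|\omega'|^2}\Big).
$$
The squares of these bounds are summable because $|A|\le3$. Expanding $k_\epsilon$ in Fourier series shows that the mass of each rectangle converges in $L^2$ as $\epsilon\to0$, uniformly in the starting points.

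Along a deterministic subsequence, $I_\epsilon$ therefore converges weakly, almost surely, to a finite measure $I$. Set $I=0$ where convergence fails. The measure $I$ is carried by $\{y_t=y'_{t'}\}$. Since Girsanov densities lie in $L^2$, the convergence also holds under every $P_f$, and the total masses converge in $L^1(P_f)$.

To each $(t,t')$ attach a record consisting of the two times, the paths $x,x'$ stopped at those times, and the futures
$$
\eta=(y_{t+\tau})_{0\le\tau\le1/3},\qquad\eta'=(y'_{t'+\tau})_{0\le\tau\le1/3}.
$$
Let $\mathcal M_f$ be the finite measure on records induced by $I(dt,dt')\,dP_f$.

Under the null, $\mathcal M_f$ is invariant under exchanging $\eta$ and $\eta'$. To see this, take bounded continuous functions $F_0$ of the times and pasts, and $F_1,F_2$ of the futures. Apply the Markov property to $I_\epsilon$ and pass to the limit:
$$
\int F_0F_1(\eta)F_2(\eta')\,d\mathcal M_f=E_f\int F_0\,\widetilde F_1(y_t)\,\widetilde F_2(y'_{t'})\,dI .
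$$
Here $\widetilde F_1(a)$ is the mean of $F_1$ for the autonomous process started at $a$, which is continuous in $a$, and likewise for $\widetilde F_2$. The right side is symmetric in $F_1,F_2$, since $y_t=y'_{t'}$ on the support of $I$. Such products determine the measure.

A record determines $y$ and $y'$ on $J$, so the total mass $\ell=I(J^2)$ is a function of the record. Let $\ell^*$ be the same function of the exchanged record. Both are finite. For continuous functions $\psi,\varphi$, an integer $L$ and $0<\delta\le1/3$, define
$$
\Gamma=\int\mathbf 1\{\ell\le L,\ \ell^*\le L\}\,\psi(x_t)\big(\varphi(y_{t+\delta})-\varphi(y'_{t'+\delta})\big)\,I(dt,dt').
$$
Then $|\Gamma|\le2L\|\psi\|_\infty\|\varphi\|_\infty$. The integrand changes sign under the exchange, so $E_f\Gamma=0$ under every null.

Now take an alternative $g$, and write $x=(a,b)$ with $a=x_A$. Put $u(x)=E_x\varphi(y_\delta)$. Then
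$$
u=\varphi+\delta\big(\tfrac12\Delta\varphi+g_A\cdot\nabla\varphi\big)+O(\delta^2).
$$
So $u$ depends on $b$ when $\delta$ is a small rational and $\varphi$ is the sine or cosine of a suitable coordinate. Let $\rho$ be the integral over $t\in J$ of the density of $x_t$. It is continuous and positive. By dominated convergence and the Markov property,
$$
\lim_{L\to\infty}E_g\Gamma=\int\rho(a,b)\rho(a,b')\,\psi(a,b)\big(u(a,b)-u(a,b')\big)\,da\,db\,db' .
$$
For $\psi=u$, this equals
$$
\tfrac12\int\rho(a,b)\rho(a,b')\big(u(a,b)-u(a,b')\big)^2da\,db\,db'>0 .
$$
It remains positive for some trigonometric polynomial $\psi$ with rational coefficients.

We have thus obtained a countable family of bounded statistics. All have mean zero under the null, and under each alternative at least one has positive mean. Average the $q$-th statistic over $\lfloor n/2\rfloor$ disjoint pairs of trajectories, and test its mean by Hoeffding's inequality at level $\alpha2^{-q}$. Reject if any of these tests rejects. This test has level $\alpha$, and its power tends to one. ∎

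### B.3 Proof of Theorem 1

If $S=\emptyset$, apply Theorem 4. If $s>-1/2$ and $B<\infty$, reject when $\widehat G$ contains an edge $k\to j$ with $k\notin S$, and apply Theorem 3.

In the remaining cases $S\ne\emptyset$. We may assume $s\le-1/2$, since $\mathcal F_{s,\infty}=\mathcal F$ for every $s$. Let $G$ have $\mathrm{pa}(j)=S$ and all possible edges into the other nodes, so that $\mathcal F(G)=H_{j,S}$. For $l\in S$, the set $\mathrm{fa}(j)\cap\mathrm{fa}(l)$ contains $j$ and $l$. One inheritance step therefore makes $G$ complete.

Let $g\in\mathcal F_{s,B}$. We have $\|\Pi_Gg\|_s<B$ and $\|\cdot\|_s\le C\|\cdot\|_{-1/2}$. So for small $\varepsilon$, the drifts supplied by Theorem 2 lie in $H_{j,S}\cap\mathcal F_{s,B}$. For every test $\psi$,
$$
E_g\psi\le\sum_m\pi_mE_{f^{(m)}}\psi+\varepsilon\le\sup_{f\in H_{j,S}\cap\mathcal F_{s,B}}E_f\psi+\varepsilon .
$$
Letting $\varepsilon\to0$ completes the proof. ∎
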